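# The Least Dimension of Strongly Faithful Convex $\mathcal{ELH}$ Embeddings Is Uncomputable, Even up to a Quadratic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based ontology embeddings represent concepts and roles by subsets of a vector space. They are strongly faithful when they satisfy exactly the axioms that the ontology entails. Lacerda, Ozaki, and Guimarães showed that every normalized $\mathcal{ELH}$ ontology has a convex model of polynomial dimension that is strongly faithful for axioms in normal form. We ask how close an algorithm can get to the least dimension of such a model. For every fixed $d\ge 3$, we prove that no terminating algorithm separates the ontologies that have such a model in dimension $d$, even one made of rational polytopes, from those that need at least $d(d+3)/2$ dimensions. Hence the least dimension can be neither computed nor approximated within a constant factor, whatever the running time. We also show that the existence of such a model in dimension $d$ is decidable for $d=1$ and undecidable for every $d\ge2$. The main tool is a rigidity result: a finite ontology can force every convex model of dimension below $d(d+3)/2$ to reproduce the affine geometry of $\mathbb R^d$.

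## 1 Introduction

Knowledge graph embeddings place the individuals of a data set in a vector space, so that missing facts can be predicted from the geometry. Ontology embeddings also represent conceptual knowledge. Concepts and roles become regions, usually convex ones, and axioms become inclusions between regions.

An embedding is *strongly faithful* if the axioms true in it are precisely the consequences of the ontology [15]. Lacerda, Ozaki, and Guimarães [9] proved that normalized $\mathcal{ELH}$ ontologies always have strongly faithful convex models, where the axioms considered are those in normal form. Their construction spends a coordinate on each individual name, each concept name, and each pair of a role name and an element of a canonical model. They also proved that one dimension does not always suffice.

Each ontology therefore has a least dimension in which it can be embedded faithfully. This number matters because an embedding is meant to compress the ontology. Worst-case bounds say little about a particular input, and one would like a method that uses few dimensions whenever few are enough. Reasoning in $\mathcal{ELH}$ takes polynomial time and only polynomially many dimensions have to be tried, so one might expect such a method to exist, at least at a high computational cost.

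**Contribution.** We show that it does not exist. Throughout, ontologies are normalized $\mathcal{ELH}$ ontologies, regions are convex, and faithfulness refers to axioms in normal form, as in [9].

- The existence of a strongly faithful model is decidable on the line and undecidable in the plane (Section 4).
- Our main result is that, for every $d\ge3$, ontologies with a strongly faithful polytopal model in dimension $d$ are recursively inseparable from ontologies that need at least $d(d+3)/2$ dimensions (Section 5). For example, no algorithm tells "100 dimensions suffice" from "5150 are needed".
- Consequently, no terminating method can guarantee a dimension subquadratic in the optimum. Moreover, restricting regions to be semialgebraic can raise the required dimension quadratically (Section 6).

The results use no inverse roles, nominals, role composition, $\top$, or $\bot$.

## 2 Ontology Embeddings and Their Dimension

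Implemented methods for the $\mathcal{EL}$ family represent concepts by balls [8] or boxes [7, 18]. Bourgaux et al. [3] compare the semantic guarantees of these and other methods. General convex models were introduced by Gutiérrez-Basulto and Schockaert [6], who proved worst-case upper and lower bounds on the dimension for classes of rules. Explicit sufficient dimensions are known for faithful embeddings of normalized $\mathcal{ELH}$ [9] and of DL-Lite$^{\mathcal H}$ [11]. Leemhuis and Kutz [10] derive limitations of box semantics from Helly's property. To our knowledge, it was not known whether the least dimension for a given ontology is computable.

Realizability problems for finitely many points, balls, or boxes in a fixed dimension are decidable by Tarski's theorem [17]. Arbitrary convex sets have no finite parametrization. Nevertheless, Bukh and Jeffs [4] showed that one can decide which intersection patterns are realized by compact convex sets in the plane. Theorem 8 shows that decidability in the plane is lost when roles are present.

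The closest undecidability results concern invariants of programs [5, 13, 14]. We borrow from Monniaux [13, 14] the idea of placing the configurations of a machine in convex position, so that convex hulls create no false configurations. In that setting the space and the transition maps are part of the input. Here the model chooses the positions of the individuals and the regions of the roles, and it may use many more dimensions than the intended construction. Most of our work goes into controlling this freedom. One ingredient, Lemma 10, is a local variant of the classical description of finite-dimensional translation-invariant function spaces [1].

## 3 Basic Notions

### 3.1 The Description Logic $\mathcal{ELH}$

We use concept names $A,B$, role names $r,s$, and individual names $a,b$. Concepts are built from concept names with $C\sqcap D$ and $\exists r.C$. A *normalized $\mathcal{ELH}$ ontology*, or simply *ontology*, is a finite set of axioms of the forms
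$$A_1\sqcap A_2\sqsubseteq B,\quad \exists r.A\sqsubseteq B,\quad A\sqsubseteq\exists r.B,\quad r\sqsubseteq s,\quad A(a),\quad r(a,b).$$
An *axiom in normal form* is one of these, or an instance query $(A\sqcap B)(a)$ or $(\exists r.A)(a)$. The set of names in $\mathcal O$ is $\mathsf{sig}(\mathcal O)$. Entailment $\mathcal O\models\alpha$ has the usual first-order meaning and is decidable [2].

### 3.2 Geometric models

**Definition 1 (Geometric Interpretation).** A *geometric interpretation* $\eta$ of dimension $m\ge1$ assigns regions $\eta(A)\subseteq\mathbb R^m$ and $\eta(r)\subseteq\mathbb R^m\times\mathbb R^m$, and points $\eta(a)\in\mathbb R^m$. Concepts and axioms are evaluated as in a classical interpretation with domain $\mathbb R^m$. In particular,
$$\eta(C\sqcap D)=\eta(C)\cap\eta(D),\qquad \eta(\exists r.C)=\{x\mid (x,y)\in\eta(r)\text{ for some }y\in\eta(C)\}.$$
It is *convex* if all its regions are convex, and *polytopal* if they are rational polytopes, possibly empty.

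**Definition 2 (Strong Faithfulness).** We call $\eta$ a *strongly faithful model* of $\mathcal O$ if, for all axioms $\alpha$ in normal form over $\mathsf{sig}(\mathcal O)$, we have $\eta\models\alpha$ iff $\mathcal O\models\alpha$. The least dimension of a strongly faithful convex model of $\mathcal O$ is $\operatorname{fdim}(\mathcal O)$.

The main theorem of [9] implies that $\operatorname{fdim}(\mathcal O)$ is finite. Padding vectors with zeros gives a strongly faithful convex model in every larger dimension.

Our reductions first produce ontologies of a simpler kind. A *basic* ontology has a distinguished concept name $F$, contains at least one individual name, and consists of assertions and inclusions $A_1\sqcap A_2\sqsubseteq B$ and $\exists r.A\sqsubseteq B$. A model of it is *safe* if $\eta(F)=\emptyset$.

We write $\exists r.C\sqsubseteq B$, with $C$ of the form $A_1\sqcap A_2$ or $\exists s.A$, for the pair $C\sqsubseteq A'$ and $\exists r.A'\sqsubseteq B$ with $A'$ fresh. When constructing a model, we interpret $A'$ as $\eta(C)$. This keeps all regions rational polytopes, or compact and convex, if the other regions are.

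**Lemma 3.** *From a basic ontology $\mathcal O$ one can compute a finite set $\mathsf{Ext}(\mathcal O)$ of ontologies such that, for every $m$:*

1. *If $\mathcal O$ has a safe polytopal model of dimension $m$, then some member of $\mathsf{Ext}(\mathcal O)$ has a strongly faithful polytopal model of dimension $m$. The same holds with compact convex regions in place of polytopes.*
2. *If some member of $\mathsf{Ext}(\mathcal O)$ has a strongly faithful convex model of dimension $m$, then $\mathcal O$ has a safe convex model of dimension $m$.*

Proofs not given in the main text are in the appendix.

### 3.3 Counter machines and affine systems

A *machine* has two counters and finitely many states, among them an initial state $q_0$ and halting states $q_{\rm acc}$ and $q_{\rm rej}$. Each non-halting state carries one instruction:

- $\mathsf{inc}(i,q')$ increments counter $i$ and moves to $q'$;
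- $\mathsf{test}(i,q',q'')$ moves to $q'$ if counter $i$ is zero, and otherwise decrements it and moves to $q''$.

The run starts with both counters zero. Two sets are *recursively inseparable* if no decidable set contains one and is disjoint from the other. The accepting machines and the rejecting machines are recursively inseparable, and the non-accepting machines are not recursively enumerable [12, 16].

Let $\mathrm{Aff}_d$ be the group of invertible affine maps of $\mathbb R^d$ with rational coefficients.

**Definition 4 (Affine System).** An *affine system* in $\mathbb R^d$ has finitely many set variables, one of which is $F$, and finitely many rules
$$P\subseteq X\qquad\text{or}\qquad\gamma(P\cap Y\cap Z)\subseteq X,$$
where $X,Y,Z$ are variables, $P$ is a rational polytope, and $\gamma\in\mathrm{Aff}_d$. A *solution* assigns subsets of $\mathbb R^d$ to the variables so that all rules hold and $F=\emptyset$. A *weak solution* is a solution of the system with each $P$ replaced by its interior.

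Fix $d\ge2$ and let $K=[0,2]^d$. We define a polytope $P_0$ and linear maps $g_c$, for $c=(a,b)\in\mathbb Z^2$, as follows:
$$\begin{array}{lll}
d=2: & P_0=\{(1,1)\}, & g_c(x)=(2^{-a}3^{-b}x_1,\ 4^{-a}9^{-b}x_2);\\[2pt]
d\ge3: & P_0=[1,1.02]^2\times[0.98,1]^{d-2}, & g_c(x)=(8^{-a}x_1,\ 8^{-b}x_2,\ 2^{-a-b}x_3,\ x_4,\dots,x_d).
\end{array}$$
The set $g_c(P_0)$ stands for the counter values $c$. Let $e_1=(1,0)$ and $e_2=(0,1)$.

For a machine $M$, the system $\mathcal S_d(M)$ has the variable $F$, a variable $V$ for valid counter values, variables $Z_i$ for those in which counter $i$ is zero, and variables $X_q$ for those from which $M$ accepts when started in $q$. Its rules are, for $i=1,2$,
$$P_0\subseteq V,\qquad g_{e_i}(K\cap V)\subseteq V,\qquad P_0\subseteq Z_i,\qquad g_{e_{3-i}}(K\cap Z_i)\subseteq Z_i,$$
$$K\subseteq X_{q_{\rm acc}},\qquad P_0\cap X_{q_0}\subseteq F,$$
together with

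- $g_{-e_i}(K\cap X_{q'})\subseteq X_q$, if $q$ carries $\mathsf{inc}(i,q')$;
- $K\cap Z_i\cap X_{q'}\subseteq X_q$ and $g_{e_i}(K\cap V\cap X_{q''})\subseteq X_q$, if $q$ carries $\mathsf{test}(i,q',q'')$.

Whatever $M$ is, the pairs $(P,\gamma)$ in these rules belong to the fixed set
$$\Pi_d=\{(P_0,\mathrm{id})\}\cup\{(K,g_c)\mid c\in\{0,\pm e_1,\pm e_2\}\},$$
where a rule $P\subseteq X$ counts as using $(P,\mathrm{id})$. All the sets $P$ and $\gamma(P)$ lie in $[0,18]^d$.

**Lemma 5.** *Let $d\ge2$.*

1. *If $M$ accepts, then $\mathcal S_d(M)$ has no solution, and for $d\ge3$ it has no weak solution.*
2. *If $M$ rejects, then $\mathcal S_d(M)$ has a solution by rational polytopes.*
3. *If $d\ge3$ and $M$ does not accept, then $\mathcal S_d(M)$ has a solution by compact convex sets.*

## 4 Strong Faithfulness in One and Two Dimensions

On the line, concepts are intervals, and the regions of roles can be enlarged to regions with a description of bounded size.

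**Theorem 6.** *It is decidable whether a normalized $\mathcal{ELH}$ ontology has a strongly faithful convex model of dimension $1$.*

In the plane, an ontology can force a concept to be a single point. We use this to force a grid of individuals to be placed affinely.

Let $\Lambda=\frac1{18}\mathbb Z^2\cap[0,18]^2$. It contains the vertices of $P$ and $\gamma(P)$ for all $(P,\gamma)\in\Pi_2$. The triangle with vertices $t_1=(-40,-40)$, $t_2=(80,-40)$, $t_3=(-40,80)$ has centroid $0$ and contains $\Lambda$ in its interior. For $a\in\Lambda$, put $t_i^a=2t_i-a$. The individual names of the basic ontology $\mathcal O_2(M)$ are the points of $\Lambda$, the $t_i$, and the $t_i^a$. Its axioms are the following.

- **(A1)** For each set $I$ of one, two, or three individuals, a concept name $[I]$ with assertions $[I](a)$ for $a\in I$. We add $[I]\sqcap[J]\sqsubseteq F$ whenever $\operatorname{conv}I\cap\operatorname{conv}J=\emptyset$. We abbreviate $[\{a\}]$ to $[a]$.
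- **(A2)** For $a\in\Lambda$, the assertions $u_a(a,a)$ and $u_a(t_i^a,t_i)$ for $i=1,2,3$, and the inclusion $\exists u_a.[a]\sqsubseteq[a]$.
- **(A3)** For each ordered pair $a,b\in\Lambda$ whose midpoint $c$ is in $\Lambda$, the assertions $v_{ab}(a,t_1)$, $v_{ab}(b,t_2)$, $v_{ab}(c,t_3)$, and the inclusion $\exists v_{ab}.[0]\sqsubseteq[c]$.
- **(A4)** For each rule $P\subseteq X$ of $\mathcal S_2(M)$, the assertions $X(a)$ for the vertices $a$ of $P$. For each rule $\gamma(P\cap Y\cap Z)\subseteq X$, a fresh role $r$, the assertions $r(\gamma a,a)$ for the vertices $a$ of $P$, and the inclusion $\exists r.(Y\sqcap Z)\sqsubseteq X$.

**Lemma 7.** *If $\mathcal S_2(M)$ has a solution by rational polytopes, then $\mathcal O_2(M)$ has a safe polytopal model of dimension $2$. If $\mathcal O_2(M)$ has a safe convex model of dimension at most $2$, then $\mathcal S_2(M)$ has a solution.*

**Theorem 8.** *The normalized $\mathcal{ELH}$ ontologies with a strongly faithful polytopal model of dimension $2$ are recursively inseparable from those with $\operatorname{fdim}\ge3$.*

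*Proof.* Suppose a decidable set $\mathcal D$ contains the first class and is disjoint from the second. Then we can decide whether $\mathsf{Ext}(\mathcal O_2(M))$ meets $\mathcal D$. By Lemmas 3, 5, and 7, it does if $M$ rejects, and it does not if $M$ accepts. This separates the rejecting machines from the accepting ones, a contradiction. ∎

## 5 Strong Faithfulness in Higher Dimensions

Fix $d\ge3$ and put
$$\kappa(d)=\frac{d(d+3)}2.$$
The argument of Section 4 depends on the model having no spare dimensions. A model with spare dimensions can bend the grid so that no individual lies between others.

We therefore no longer try to fix the positions of the individuals. We make the concepts insensitive to the bending, by closing each concept under a round trip to an affine copy of the grid. In the intended model the round trip is the identity. In a bent model it transfers affine dependencies from the copy to the original.

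**Example 9.** Take the assertions $r(a_i,b_i)$ and $s(b_i,a_i)$ for $i=0,1,2$, the assertion $X(a_1)$, and the inclusion $\exists r.\exists s.X\sqsubseteq X$. Suppose a convex model $\eta$ places $b_1$ halfway between $b_0$ and $b_2$. Let $y$ be the midpoint of $\eta(a_0)$ and $\eta(a_2)$. Convexity gives $(y,\eta(b_1))\in\eta(r)$. Hence $y\in\eta(X)$, even if $y\ne\eta(a_1)$.

A bending survives only if it occurs in all copies. The next lemma shows that this requires room for all quadratic polynomials.

**Lemma 10.** *Let $\mathbb K$ be a field of characteristic zero, let $U=(-20,20)^d\cap\mathbb Q^d$, and let $\mathcal H$ be a vector space of functions $U\to\mathbb K$ of dimension at most $\kappa(d)$. Suppose that*

- *(a) $f\circ\theta\in\mathcal H$ whenever $f\in\mathcal H$, $\theta\in\mathrm{Aff}_d$, and $\theta(U)\subseteq U$;*
- *(b) a function in $\mathcal H$ that vanishes on a neighbourhood of $0$ in $U$ is zero.*

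*Then every function in $\mathcal H$ is affine.*

We need a finite form of this statement. For a finite $B\subseteq\mathbb Q^d$, a map $\psi:\mathbb Q^d\to\mathbb K^m$, and weights $\sigma\in\mathbb K^B$, write $\psi[\sigma]=\sum_{b\in B}\sigma(b)\psi(b)$. The *dependencies* of $\psi$ on $B$ form the vector space
$$\mathrm{Dep}_B(\psi)=\Big\{\sigma\in\mathbb K^B\ \Big|\ \sum_{b\in B}\sigma(b)=0,\ \psi[\sigma]=0\Big\}.$$
Thus $\mathrm{Dep}_B(\mathrm{id})$ consists of the affine dependencies of $B$ itself.

**Definition 11 (Window).** A *window* is a triple $(h,B,\Gamma)$, where $h\in\mathrm{Aff}_d$, the sets $B\subseteq\mathbb Q^d$ and $\Gamma\subseteq\mathrm{Aff}_d$ are finite, $\mathrm{id}\in\Gamma$, and for each $(P,\gamma)\in\Pi_d$ the set
$$B_{P,\gamma}=\{b\in B\cap P\mid\gamma b\in B\}$$
contains the vertices of $P$. The window is *good* for $\varphi:\mathbb Q^d\to\mathbb K^m$ if $\psi=\varphi\circ h$ satisfies:

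- **(W1)** for each $(P,\gamma)\in\Pi_d$, the sets $\psi(B_{P,\gamma})$, $\psi(\gamma B_{P,\gamma})$, and $\psi(B)$ have the same affine hull;
- **(W2)** $\mathrm{Dep}_B(\mathrm{id})\subseteq\sum_{\delta\in\Gamma}\mathrm{Dep}_B(\psi\circ\delta)$.

**Lemma 12.** *There is a finite set $\mathcal W_d$ of windows such that, for every $m<\kappa(d)$ and every map $\varphi:\mathbb Q^d\to\mathbb R^m$, some window in $\mathcal W_d$ is good for $\varphi$.*

**Remark 13.** No regularity of $\varphi$ is assumed in Lemma 12, and the bound on $m$ is exact. Indeed, let $\varphi$ list the $\kappa(d)$ monomials of degrees one and two. Then $\mathrm{Dep}_B(\psi\circ\delta)=\mathrm{Dep}_B(\varphi)$ for all $h$ and $\delta$. Condition (W2) would make $x_1x_2$ affine on the vertices of $K$, which it is not.

We now define the basic ontology $\mathcal O_d(M)$. Its individual names are points of $\mathbb Q^d$. For each window $(h,B,\Gamma)\in\mathcal W_d$ it contains the axioms below. Different windows share the individual names and $F$, and otherwise use separate names.

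- **(B1)** For $\delta\in\Gamma$, the assertions $r_\delta(hb,h\delta b)$ and $s_\delta(h\delta b,hb)$ for $b\in B$, and the inclusion $\exists r_\delta.\exists s_\delta.X\sqsubseteq X$ for each variable $X$ of $\mathcal S_d(M)$.
- **(B2)** For each rule $P\subseteq X$, the assertions $X(hb)$ for $b\in B_{P,\mathrm{id}}$.
- **(B3)** For each rule $\gamma(P\cap Y\cap Z)\subseteq X$, a fresh role $r$, the assertions $r(h\gamma b,hb)$ for $b\in B_{P,\gamma}$, and the inclusion $\exists r.(Y\sqcap Z)\sqsubseteq X$.

The finite set $\mathcal W_d$ does not depend on $M$, so $M\mapsto\mathcal O_d(M)$ is computable.

**Lemma 14.** *Let $d\ge3$.*

1. *If $\mathcal S_d(M)$ has a solution by rational polytopes, or by compact convex sets, then $\mathcal O_d(M)$ has a safe model of dimension $d$ with regions of the same kind.*
2. *If $\mathcal O_d(M)$ has a safe convex model of dimension less than $\kappa(d)$, then $\mathcal S_d(M)$ has a weak solution.*

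We can now state the main theorem.

**Theorem 15.** *For every $d\ge3$, the normalized $\mathcal{ELH}$ ontologies with a strongly faithful polytopal model of dimension $d$ are recursively inseparable from those with $\operatorname{fdim}\ge d(d+3)/2$.*

*Proof.* If $M$ rejects, then by Lemmas 5(2), 14(1), and 3(1) some member of $\mathsf{Ext}(\mathcal O_d(M))$ is in the first class. If $M$ accepts, then by Lemmas 5(1), 14(2), and 3(2) every member is in the second class. We conclude as in Theorem 8. ∎

Theorems 6, 8, and 15 together settle every fixed dimension.

**Corollary 16.** *For fixed $d\ge1$, the existence of a $d$-dimensional strongly faithful convex model of a normalized $\mathcal{ELH}$ ontology is decidable if and only if $d=1$.*

## 6 Computing Geometric Models

Theorem 15 limits every embedding method that terminates on all inputs and returns a strongly faithful convex model, because the dimension of its output is a computable upper bound on $\operatorname{fdim}$.

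**Corollary 17.** *There are no computable function $a$ and constant $C$ such that, for all normalized $\mathcal{ELH}$ ontologies $\mathcal O$,*
$$\operatorname{fdim}(\mathcal O)\le a(\mathcal O)\le\tfrac12\operatorname{fdim}(\mathcal O)^2+C.$$

This rules out every constant approximation factor and, more generally, every guarantee in $o(\operatorname{fdim}^2)$.

Low dimension also gives no computable control over the number of parameters.

**Corollary 18.** *Let $d\ge3$. There is no computable function $b$ on ontologies such that every ontology $\mathcal O$ with a strongly faithful polytopal model of dimension $d$ has one of dimension less than $\kappa(d)$ with at most $b(\mathcal O)$ vertices in total.*

A region is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Balls, boxes, polyhedral cones, and sublevel sets of ReLU networks are examples.

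**Corollary 19.** *For every $d\ge3$, some normalized $\mathcal{ELH}$ ontology has a strongly faithful model of dimension $d$ with compact convex regions, while all its strongly faithful convex models with semialgebraic regions have dimension at least $d(d+3)/2$.*

## 7 Conclusion and discussion

Every normalized $\mathcal{ELH}$ ontology has a convex model that is strongly faithful for axioms in normal form. We have shown that the least dimension of such a model cannot be computed, even up to a quadratic gap, and that undecidability begins in the plane. An embedding method must therefore give up termination on some inputs, strong faithful convex output, or any subquadratic guarantee relative to the best convex model.

Remark 13 shows that our rigidity argument stops at $d(d+3)/2$. We do not know whether Theorem 15 holds with a larger gap, or whether some algorithm achieves a dimension polynomial in the optimum.

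## A Appendix

### A.1 Omitted proofs for Section 3

**Proof of Lemma 3.** Choose an individual name $o$ of $\mathcal O$ and fresh names $w$, $G$, and $N_a$. Let $\mathcal O^+$ extend $\mathcal O$ by $\exists w.F\sqsubseteq G$ and by the assertions $w(o,a)$ and $N_a(a)$ for every individual name $a$ of $\mathcal O$. Let $\mathsf{Ext}(\mathcal O)$ consist of all ontologies $\mathcal O'\supseteq\mathcal O^+$ over $\mathsf{sig}(\mathcal O^+)$ with $\mathcal O'\not\models G(o)$. This set is finite and computable.

(1) Extend a safe model $\eta$ of $\mathcal O$ to a model of $\mathcal O^+$ by
$$\eta(G)=\emptyset,\qquad\eta(N_a)=\{\eta(a)\},\qquad\eta(w)=\{\eta(o)\}\times\operatorname{conv}\{\eta(a)\mid a\text{ in }\mathcal O\}.$$
In the polytopal case we first move the individuals to rational points. This is possible because the assertions form a solvable system of rational linear inequalities in their coordinates.

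Let $\mathcal O'$ contain all assertions and normalized inclusions over $\mathsf{sig}(\mathcal O^+)$ that are true in $\eta$. Every consequence of $\mathcal O'$ holds in $\eta$. In particular $\mathcal O'\not\models G(o)$, so $\mathcal O'\in\mathsf{Ext}(\mathcal O)$.

It remains to see that true instance queries are entailed. If $\eta\models(A\sqcap B)(a)$, then $A(a),B(a)\in\mathcal O'$. If $\eta\models(\exists r.A)(a)$, then $N_a(a)$ and $N_a\sqsubseteq\exists r.A$ belong to $\mathcal O'$. Hence $\eta$ is strongly faithful for $\mathcal O'$.

(2) Let $\eta$ be a strongly faithful convex model of some $\mathcal O'\in\mathsf{Ext}(\mathcal O)$. Then $\eta(o)\notin\eta(G)$. The convex set $Y=\{y\mid(\eta(o),y)\in\eta(w)\}$ therefore misses $\eta(F)$, and it contains every $\eta(a)$. Intersect all concept regions with $Y$ and all role regions with $Y\times Y$. This preserves assertions and both kinds of basic inclusions, so it gives a safe convex model of $\mathcal O$. ∎

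**Proof of Lemma 5.** (1) Consider a solution if $d=2$, and a weak solution if $d\ge3$. Every solution is a weak solution, so this covers all cases. Take $z=(1,1)$ if $d=2$, and $z\in\operatorname{int}P_0$ if $d\ge3$.

For $c\in\mathbb N^2$, the point $z_c=g_c(z)$ lies in $\operatorname{int}K$. By induction, $z_c\in V$, and $z_c\in Z_i$ if $c_i=0$. Backward induction along the accepting run gives $z_c\in X_q$ for each of its configurations $(q,c)$. Thus $z\in X_{q_0}$ and so $z\in F$, a contradiction.

(2) and (3). Suppose $M$ does not accept. Let $N\le\infty$ be the supremum of the counter values in its run, and let $Q=\{c\in\mathbb Z^2\mid c_1,c_2\le N\}$. If $M$ rejects, then $N$ is finite. Put $K'=[0,18]^d$ and $\ell_c=\ell\circ g_{-c}$, where
$$\ell(x)=1-2x_1+x_2\quad(d=2),\qquad\ell(x)=1+x_1+x_2-3x_3\quad(d\ge3).$$
For $c=(a,b)$, the function $\ell_c$ is bounded below on $K'$ by $1-36\cdot2^a3^b$ if $d=2$, and by $1-54\cdot2^{a+b}$ if $d\ge3$. Hence
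$$\text{if }N<\infty,\text{ then }\ell_c\ge\tfrac12\text{ on }K'\text{ for all but finitely many }c\in Q.\tag{1}$$

We claim that, under the hypotheses of either part, there is a rational $\varepsilon\in(0,\frac12]$ such that
$$\ell_0<\varepsilon\text{ on }P_0,\qquad\ell_c\ge\varepsilon\text{ on }P_0\text{ for all }c\in Q\setminus\{0\}.\tag{2}$$
For $d=2$ we have $\ell_c(1,1)=(1-2^a3^b)^2$, which vanishes exactly when $c=0$. So the claim follows from (1).

For $d\ge3$, take $\varepsilon=\frac18$. On $P_0$ we have $\ell_0\le0.1$. With $u=2^a$ and $v=2^b$, we also have on $P_0$
$$\ell_c\ge1+u^3+v^3-3uv=\tfrac12(1+u+v)\big((1-u)^2+(1-v)^2+(u-v)^2\big).$$
If $c\ne0$, then $|1-u|\ge\frac12$ or $|1-v|\ge\frac12$, so $\ell_c\ge\frac18$. This proves the claim.

Define sets of excluded counter values by
$$E(V)=Q\setminus\mathbb N^2,\qquad E(Z_i)=\{c\in Q\mid c_i>0\},\qquad E(X_q)=\{c\mid(q,c)\text{ occurs in the run}\}.$$
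Let $F=\emptyset$, and assign to every other variable $X$ the set
$$\{x\in K'\mid\ell_c(x)\ge\varepsilon\text{ for all }c\in E(X)\}.$$
These sets are compact and convex. By (1), they are rational polytopes when $N$ is finite.

The rules $P_0\subseteq V$ and $P_0\subseteq Z_i$ hold by (2). The rule $K\subseteq X_{q_{\rm acc}}$ holds because $E(X_{q_{\rm acc}})=\emptyset$. Also $P_0\cap X_{q_0}=\emptyset$, by (2) and $0\in E(X_{q_0})$.

Every remaining rule has the form $g_e(K\cap Y\cap Z)\subseteq X$. Since $\ell_c\circ g_e=\ell_{c-e}$ and $g_e(K)\subseteq K'$, it suffices to check that $c\in E(X)$ implies $c-e\in E(Y)\cup E(Z)$. This is immediate for the rules generating $V$ and $Z_i$ and for increments. Suppose $q$ carries $\mathsf{test}(i,q',q'')$ and $c\in E(X_q)$.

- If $c_i=0$, then $c\in E(X_{q'})$ and $c-e_i\in E(V)$.
- If $c_i>0$, then $c\in E(Z_i)$ and $c-e_i\in E(X_{q''})$.

In both cases the condition holds for both rules of the test. ∎

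### A.2 Omitted proofs for Section 4

**Proof of Theorem 6.** Let $\eta$ be a convex interpretation of $\mathsf{sig}(\mathcal O)$ of dimension $1$. Let $E\subseteq\mathbb R$ consist of

- the points $\eta(a)$ and the finite endpoints of the intervals $\eta(A)$;
- one counterexample to each false inclusion $A\sqsubseteq\exists r.B$;
- both coordinates of one counterexample to each false inclusion $r\sqsubseteq s$.

A *cell* is a point of $E$ or a component of $\mathbb R\setminus E$. A *rectangle* is a product of two cells. Each $\eta(A)$ is a union of cells.

Suppose $\eta(s)\ne\emptyset$ is disjoint from a rectangle $R$. Choose a line $L$ such that $\eta(s)$ and $R$ lie in opposite closed half-planes. Let $H_{s,R}$ be the union of $\eta(s)\cap L$ and the open half-plane on the side of $\eta(s)$. This set is convex, contains $\eta(s)$, and misses $R$.

For nonempty $\eta(r)$, let $\eta'(r)$ be the intersection of all the sets $H_{s,R}$ with $\eta(r)\subseteq\eta(s)$, or $\mathbb R^2$ if there are none. Let $\eta'$ agree with $\eta$ otherwise. Then $\eta'(r)$ contains $\eta(r)$ and meets the same rectangles. Moreover, $\eta(r)\subseteq\eta(s)$ implies $\eta'(r)\subseteq\eta'(s)$.

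The truth of $r(a,b)$, $(\exists r.A)(a)$, and $\exists r.A\sqsubseteq B$ depends only on which rectangles the role meets. True inclusions $A\sqsubseteq\exists r.B$ and $r\sqsubseteq s$ remain true, and false ones keep their counterexamples. Hence $\eta$ and $\eta'$ satisfy the same axioms in normal form.

Up to finitely many choices of shape, $\eta'$ is described by a number of real parameters bounded computably in $\mathcal O$. We can also compute the finite set of entailed axioms in normal form. So the existence of a strongly faithful model is expressed by a computable first-order sentence over the reals, which is decidable [17]. ∎

**Proof of Lemma 7.** For the first statement, interpret each individual as itself, $[I]$ as $\operatorname{conv}I$, each variable as in the solution, and each role as the convex hull of its asserted pairs. Then (A1) holds. All pairs in $u_a$ have the form $(2y-a,y)$, so (A2) holds. The only pair in $v_{ab}$ with second component $0$ has first component $(a+b+c)/3=c$, so (A3) holds. The role of a rule is $\{(\gamma x,x)\mid x\in P\}$, so (A4) holds.

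For the second statement, let $\eta$ be a safe convex model. By padding, we may assume that it has dimension $2$. Let $T=\operatorname{conv}\{\eta(t_1),\eta(t_2),\eta(t_3)\}$.

*Claim 1. The triangle $T$ is nondegenerate, and $\eta(a)\in\operatorname{int}T$ for all $a\in\Lambda$.*

The images of $a,t_1,t_2,t_3$ have a nonzero affine dependency. Take any such dependency, and let $I$ and $J$ be the sets of individuals with positive and negative coefficients. Then $\eta([I])$ meets $\eta([J])$. By (A1) and safety, $\operatorname{conv}I$ meets $\operatorname{conv}J$. This forces $\{I,J\}=\{\{a\},\{t_1,t_2,t_3\}\}$. So the $\eta(t_i)$ have no dependency among themselves, and $\eta(a)$ is a convex combination of them with positive coefficients.

*Claim 2. For $a\in\Lambda$, we have $\eta([a])=\{\eta(a)\}$.*

Take $\eta(a)$ as the origin and put $\|y\|=\min\{\lambda\ge0\mid y\in\lambda T\}$. By (A1), the convex set $\eta([a])$ contains the origin and misses the edges of $T$. Hence $\rho=\sup\{\|y\|\mid y\in\eta([a])\}\le1$. By (A1) again, the three segments joining the points $\eta(t_i^a)$ miss $T$. By compactness, there is $\beta>1$ with $\|y\|\ge\beta$ on these segments.

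Let $y\in\eta([a])$ with $\|y\|=\lambda>0$. Then $y=\lambda\big(\mu\,\eta(t_i)+(1-\mu)\eta(t_j)\big)$ for some $i\neq j$ and $\mu\in[0,1]$. Put $y'=\lambda\big(\mu\,\eta(t_i^a)+(1-\mu)\eta(t_j^a)\big)$. As $\lambda\le1$, the pair $(y',y)$ is a convex combination of asserted pairs of $u_a$. By (A2), $y'\in\eta([a])$, and $\|y'\|\ge\beta\lambda$. Thus $\rho\ge\beta\rho$, so $\rho=0$.

*Claim 3. There is an affine map $\Phi:\mathbb R^2\to\mathbb R^2$ with $\Phi(a)=\eta(a)$ for all $a\in\Lambda$.*

By Claim 1, $\eta(0)=\sum_i\lambda_i\eta(t_i)$ with positive $\lambda_i$ of sum $1$. Let $a,b\in\Lambda$ have midpoint $c\in\Lambda$. Applying (A3) to $v_{ab}$ and $v_{ba}$ and using Claim 2, we get
$$\lambda_1\eta(a)+\lambda_2\eta(b)+\lambda_3\eta(c)=\eta(c)=\lambda_1\eta(b)+\lambda_2\eta(a)+\lambda_3\eta(c).$$
Adding the two equations gives $\eta(a)+\eta(b)=2\eta(c)$. So $\eta$ is affine along the rows and columns of $\Lambda$, and it has the form $p_0+x_1p_1+x_2p_2+x_1x_2p_3$. Preservation of midpoints on the diagonal gives $p_3=0$.

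Finally, assign $\Phi^{-1}(\eta(X))$ to each variable $X$. By (A4) and convexity, $\Phi(P)\subseteq\eta(X)$ for each rule $P\subseteq X$. Likewise, the role of a rule $\gamma(P\cap Y\cap Z)\subseteq X$ contains $(\Phi\gamma x,\Phi x)$ for all $x\in P$. So all rules hold, and $F$ is assigned the empty set. ∎

### A.3 Omitted proofs for Section 5

**Proof of Lemma 10.** We first show that $\mathcal H$ consists of polynomials.

For an integer $k\ge1$, put $(S_kf)(x)=f(x/k)$. By (a) and (b), $S_k$ is an injective linear map of $\mathcal H$ into itself, and hence a bijection. For $v\in\frac12U$, the function $x\mapsto f(x/2+v)$ belongs to $\mathcal H$. Applying $S_2^{-1}$ to it defines a linear map $T_v:\mathcal H\to\mathcal H$ with
$$(T_vf)(x)=f(x+v)\qquad\text{for }x\in\tfrac12U.$$
For $v,w\in\frac14U$, comparing functions near $0$ and using (b) gives
$$T_0=I,\qquad T_vT_w=T_{v+w},\qquad S_kT_{v/k}=T_vS_k.$$

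Let $v\in\frac14U$. Then $T_v$ is invertible, it is similar to $T_{v/k}$, and it equals $(T_{v/k})^k$. So $T_v$ is similar to $(T_v)^k$ for every $k\ge1$. Its eigenvalues in the algebraic closure of $\mathbb K$ form a finite set of nonzero elements closed under powers, so they are roots of unity. Taking $k$ to be a common multiple of their orders shows that they all equal $1$.

Thus $N_v=\log T_v$ is given by a finite series and is nilpotent. The $T_v$ commute, so $N_{v+w}=N_v+N_w$ whenever $v,w,v+w\in\frac14U$. All coordinates are rational, and therefore $N_v=\sum_iv_iN_i$ for fixed linear maps $N_i$. It follows that
$$f(v)=(T_vf)(0)=\sum_{j<\dim\mathcal H}\frac{(N_v^jf)(0)}{j!}$$
is a polynomial in $v$ on $\frac14U$. So $S_4f$ is a polynomial on $U$. Since $S_4$ is onto, every member of $\mathcal H$ is a polynomial.

Suppose some $f\in\mathcal H$ has degree $n\ge2$. The condition $f\circ\theta\in\mathcal H$ is a system of polynomial equations in the coefficients of the affine map $\theta$. By (a), it holds for all invertible $\theta$ with sufficiently small rational coefficients. These maps form a Zariski dense set, so the condition holds for all affine $\theta$, including singular ones.

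Choose $z\in\mathbb Q^d$ such that $p(s)=f(sz)$ has degree $n$. For a rational linear form $\ell$ and an integer $j$, taking $\theta(x)=(\ell(x)+j)z$ shows that $p(\ell+j)\in\mathcal H$. The iterated differences of $p$ have degrees $n,n-1,\dots,0$, so $1,\ell,\ell^2\in\mathcal H$. As $\ell$ varies, these functions span all polynomials of degree at most two. That space has dimension $\kappa(d)+1$, a contradiction. ∎

**Proof of Lemma 12.** By padding, we may take $m=\kappa(d)-1$.

*Claim. Over any field $\mathbb K$ of characteristic zero, every $\varphi:\mathbb Q^d\to\mathbb K^m$ has a good window.*

By a *cube* we mean the set of rational points of a nonempty open axis-parallel cube with rational vertices. Choose a cube whose image under $\varphi$ has an affine hull of least dimension. Let $h\in\mathrm{Aff}_d$ be a scaling and translation that maps $U$ onto this cube, and put $\psi=\varphi\circ h$. By minimality,
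$$\operatorname{aff}\psi(U')=\operatorname{aff}\psi(U)\qquad\text{for every cube }U'\subseteq U.\tag{3}$$

For $\delta\in\mathrm{Aff}_d$, let $\mathcal L_\delta$ be the space of functions on $U$ spanned by $1$ and the coordinates of $\psi\circ\delta$. Put $\mathcal H=\bigcap_{\delta\in\mathrm{Aff}_d}\mathcal L_\delta$. Then $\dim\mathcal H\le m+1=\kappa(d)$.

If $\theta\in\mathrm{Aff}_d$ maps $U$ into itself and $f\in\mathcal L_\delta$, then $f\circ\theta\in\mathcal L_{\delta\theta}$. As $\delta$ ranges over $\mathrm{Aff}_d$, so does $\delta\theta$. Hence $\mathcal H$ satisfies condition (a) of Lemma 10. It satisfies (b) by (3), since $\mathcal H\subseteq\mathcal L_{\rm id}$. So all functions in $\mathcal H$ are affine.

The spaces $\mathcal L_\delta$ have finite dimension, so there is a finite $\Gamma\ni\mathrm{id}$ with $\mathcal H=\bigcap_{\delta\in\Gamma}\mathcal L_\delta$. Choose a finite $B\subseteq U$ such that restriction to $B$ is injective on the finite-dimensional space $\sum_{\delta\in\Gamma}\mathcal L_\delta$.

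For each $(P,\gamma)\in\Pi_d$, both $P$ and $\gamma(P)$ lie in $(-20,20)^d$ and contain a cube. By (3), there is a finite set $B'\subseteq P\cap\mathbb Q^d$ that contains the vertices of $P$ and for which $\psi(B')$ and $\psi(\gamma B')$ both span $\operatorname{aff}\psi(U)$. Add $B'\cup\gamma B'$ to $B$ for each pair. Then $(h,B,\Gamma)$ is a window satisfying (W1).

By injectivity of restriction, $\bigcap_{\delta\in\Gamma}(\mathcal L_\delta|_B)=\mathcal H|_B$, and this space consists of affine functions on $B$. The annihilator of $\mathcal L_\delta|_B$ is $\mathrm{Dep}_B(\psi\circ\delta)$, and the annihilator of the affine functions is $\mathrm{Dep}_B(\mathrm{id})$. Taking annihilators gives (W2) and proves the claim.

There are countably many windows $\omega_1,\omega_2,\dots$ If the lemma fails, then for each $n$ there is a map $\varphi_n:\mathbb Q^d\to\mathbb R^m$ for which none of $\omega_1,\dots,\omega_n$ is good. Let $\mathbb K$ be the ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$. Let $\varphi(x)\in\mathbb K^m$ be the class of the sequence $(\varphi_n(x))_n$.

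Goodness of a fixed window is a first-order condition, in the language of fields, on finitely many values of the map. By Łoś's theorem, no window is good for $\varphi$. This contradicts the claim. ∎

**Proof of Lemma 14.** (1) Interpret each individual as itself and each role as the convex hull of its asserted pairs. In the window $(h,B,\Gamma)$, interpret $X$ as the image under $h$ of its value in the solution.

All pairs in $r_\delta$ have the form $(hx,h\delta x)$, and all pairs in $s_\delta$ have the form $(h\delta x,hx)$. Since $h\delta$ is injective, the composition of these roles is contained in the identity, so (B1) holds. The role in (B3) is $\{(h\gamma x,hx)\mid x\in P\}$. Hence (B2) and (B3) follow from the corresponding rules. The region of $F$ is empty.

(2) Let $\eta$ be a safe convex model of dimension $m<\kappa(d)$. Extend its interpretation of the individuals arbitrarily to a map $\varphi:\mathbb Q^d\to\mathbb R^m$. By Lemma 12, some $(h,B,\Gamma)\in\mathcal W_d$ is good for $\varphi$. We use only the names of this window. Put
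$$\psi=\varphi\circ h,\qquad D=\sum_{\delta\in\Gamma}\mathrm{Dep}_B(\psi\circ\delta).$$
Let $\Delta$ be the set of strictly positive probability vectors on $B$. For any probability vector $\mu$ on $B$, write $\bar\mu=\sum_b\mu(b)\,b$ for its mean.

*Claim 1. Let $X$ be a variable, and let $\mu,\mu'\in\Delta$ with $\mu'-\mu\in D$. Then $\psi[\mu]\in\eta(X)$ iff $\psi[\mu']\in\eta(X)$.*

First suppose that $\mu'-\mu\in\mathrm{Dep}_B(\psi\circ\delta)$ for a single $\delta\in\Gamma$. Let $y=(\psi\circ\delta)[\mu]=(\psi\circ\delta)[\mu']$. By convexity of the roles,
$$(\psi[\mu'],y)\in\eta(r_\delta),\qquad(y,\psi[\mu])\in\eta(s_\delta).$$
By (B1), $\psi[\mu]\in\eta(X)$ implies $\psi[\mu']\in\eta(X)$. The converse is symmetric.

For the general case, choose a basis of $D$ each of whose vectors lies in some $\mathrm{Dep}_B(\psi\circ\delta)$. Every sufficiently small displacement in $D$ from a point of $\Delta$ is a sequence of small steps along these basis vectors, and these steps stay within $\Delta$. By the first case, the truth value of $\psi[\,\cdot\,]\in\eta(X)$ is locally constant on $(\mu+D)\cap\Delta$. This set is convex and hence connected, so the value is constant. This proves Claim 1.

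For each variable $X$, define
$$X^*=\{\bar\mu\mid\mu\in\Delta,\ \psi[\mu]\in\eta(X)\}.$$

*Claim 2. Let $(P,\gamma)\in\Pi_d$, and let $\nu$ be a probability vector whose support is $B_{P,\gamma}$ or $\gamma B_{P,\gamma}$. Then $\psi[\nu]\in\eta(X)$ iff $\bar\nu\in X^*$.*

The relative interior of the convex hull of a finite family consists exactly of its strictly positive convex combinations. By (W1), $\psi[\nu]$ lies in the relative interior of $\operatorname{conv}\psi(B)$. So $\psi[\nu]=\psi[\mu]$ for some $\mu\in\Delta$.

The support of $\nu$ affinely spans $\mathbb R^d$, so $\bar\nu\in\operatorname{int}\operatorname{conv}B$. Hence there is a vector $\mu'\in\Delta$ with mean $\bar\nu$. For every such $\mu'$,
$$\mu'-\mu=(\mu'-\nu)+(\nu-\mu)\in\mathrm{Dep}_B(\mathrm{id})+\mathrm{Dep}_B(\psi)\subseteq D,$$
by (W2) and $\mathrm{id}\in\Gamma$. Claim 2 now follows from Claim 1.

We check that the sets $X^*$ form a weak solution. Safety gives $F^*=\emptyset$. Consider a rule that uses the pair $(P,\gamma)$, and let $x\in\operatorname{int}P$. Since $\operatorname{conv}B_{P,\gamma}=P$, there is a probability vector $\nu$ with support $B_{P,\gamma}$ and mean $x$.

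If the rule is $P\subseteq X$, then (B2) and convexity give $\psi[\nu]\in\eta(X)$. By Claim 2, $x\in X^*$.

If the rule is $\gamma(P\cap Y\cap Z)\subseteq X$ and $x\in Y^*\cap Z^*$, then Claim 2 gives $\psi[\nu]\in\eta(Y)\cap\eta(Z)$. Define $\nu'$ by $\nu'(\gamma b)=\nu(b)$ for $b\in B_{P,\gamma}$, and let it be zero elsewhere. It has support $\gamma B_{P,\gamma}$ and mean $\gamma x$. By convexity, $(\psi[\nu'],\psi[\nu])$ lies in the role of the rule, so (B3) gives $\psi[\nu']\in\eta(X)$. By Claim 2, $\gamma x\in X^*$. ∎

### A.4 Omitted proofs for Section 6

**Proof of Corollary 17.** Choose $d\ge3$ with $3d/2>C$. If $\operatorname{fdim}(\mathcal O)\le d$, then $a(\mathcal O)\le d^2/2+C<\kappa(d)$. If $\operatorname{fdim}(\mathcal O)\ge\kappa(d)$, then $a(\mathcal O)\ge\kappa(d)$. The decidable set $\{\mathcal O\mid a(\mathcal O)<\kappa(d)\}$ therefore contradicts Theorem 15. ∎

**Proof of Corollary 18.** By [17], we can decide whether $\mathcal O$ has a strongly faithful model of dimension less than $\kappa(d)$ whose regions are real polytopes with at most $b(\mathcal O)$ vertices in total. If $b$ had the stated property, this test would separate the two classes of Theorem 15. ∎

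**Proof of Corollary 19.** Let $\mathcal R$ be the set of ontologies with a strongly faithful convex semialgebraic model of dimension less than $\kappa(d)$. It is recursively enumerable. Indeed, we can enumerate defining formulas with undetermined real coefficients and use [17] to test whether some choice of coefficients and points gives a strongly faithful convex model.

If $M$ accepts, then $\mathsf{Ext}(\mathcal O_d(M))$ is disjoint from $\mathcal R$, as in the proof of Theorem 15. If $M$ does not accept, then by Lemmas 5(3), 14(1), and 3(1), some member has a strongly faithful model of dimension $d$ with compact convex regions. If the corollary failed, this member would belong to $\mathcal R$. The non-accepting machines would then be recursively enumerable, a contradiction. ∎
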